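# The price of static batch-sampling in block Kaczmarz methods for solving linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block Kaczmarz method can select its rows greedily, or draw them from a fixed distribution optimized for the data matrix. We determine what the second choice costs. For every system with $m$ equations, some static distribution on batches of size $q^2\ln m$ matches, up to an absolute constant, the number of iterations that any adaptive rule of batch size $q$ needs to halve the squared error. Our main result is that this squaring is necessary. When $q$ is at most a fixed power of $\ln m$, the largest advantage of greedy batches of size $q$ over the best static batches of size $Q\in[q,q^2\ln m]$ is $q^2\ln m/Q$, up to a power of $\ln\ln m$. We also show that, under the exponential time hypothesis, learning a good distribution requires nearly exhaustive search. This remains true if batches of size polylogarithmic in the number $n$ of unknowns suffice and the learner may use batches of size $n-1$. Both lower bounds come from one explicit construction.

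## 1 Introduction

We study consistent linear systems

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$

The block form of the Kaczmarz method [1] selects a batch $\tau^{(k)}$ of row indices and projects the iterate onto the solutions of the selected equations:

$$x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^\dagger\big(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\big). \tag{1.2}$$

For a given system, its speed depends on the selection rule.

One line of work uses a fixed distribution. Strohmer and Vershynin [2] sampled single rows, Needell and Tropp [3] sampled the blocks of a paving, and Gower and Richtárik [4] allowed arbitrary sketches. For a given list of blocks, the best probabilities solve a semidefinite program [4, 5].

A second line selects rows according to the current residual [6, 7, 8]. Gower et al. [9] proved that the guarantee of the greedy max-distance rule is at least as good as that of every fixed distribution. Nutini et al. [10] studied greedy selection among all blocks of a given size for coordinate descent. These analyses do not determine how large the advantage over an optimized distribution can be.

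Xie and Yang [11] introduced the randomized batch-sampling Kaczmarz (RBSK) method, in which the $q$ indices of a batch follow an arbitrary joint distribution $\mathbf P$. They proposed to learn $\mathbf P$ in advance, so as to gain speed without scanning residuals [11, Remark 5.2]. They later reported favorable experiments for coordinate descent in tomography [12].

### 1.1 Motivation and contributions

This proposal raises two questions. Can the best static distribution replace greedy selection, perhaps with somewhat larger batches? Can it be found without examining essentially all batches?

Let $\gamma_q$ be the guaranteed relative decrease of the squared error in one greedy step of batch size $q$. Let $\mu_q$ be the corresponding expected decrease for the best static distribution. Our contributions are as follows.

**1. A quadratic law for the batch size.** For $q\le(\ln m)^a$ with $a$ fixed, and $q\le Q\le q^2\ln m$, Theorem 5.1 gives

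$$\frac{1}{(\ln\ln m)^{O(a)}}\cdot\frac{q^2\ln m}{Q}\ \le\ \sup_A\frac{\gamma_q(A)}{\mu_Q(A)}\ \le\ 20\,\frac{q^2\ln m}{Q}.$$

The lower bound also applies to cyclic, reshuffled and all other rules that ignore the right-hand side. The upper bound is a short consequence of semidefinite rounding in the style of Nemirovski, Roos and Terlaky [13]. The lower bound is the main new result.

**2. Learning requires nearly exhaustive search.** For an input of bit length $|A|$, a nearly optimal distribution can be computed in time $|A|^{O(q)}$. Under the exponential time hypothesis, Theorem 5.2 excludes time $|A|^{O(q^{1-\epsilon})}$, even with an exponential loss in the rate and with batches of size $n-1$.

Sparse approximation is known to be NP-hard [14] and hard to approximate [15]. Nearly optimal time bounds are known for constraint satisfaction with a constant gap [16]. Here the nearly optimal time bound holds together with a gap in batch size that is exponential in a power of $q$.

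**3. A space with many sparse vectors that cannot be packed together.** We construct a real linear space with exponentially many vectors of support size $q_0$, in which any $Q$ coordinates support a subspace of dimension at most $2Q/q_0$. This holds for all $Q$ up to a prescribed limit (Lemma 4.4).

Consistent signed combinations of local labels go back to Dinur, Kindler, Raz and Safra [17], and tests on planes of tensor codes to Ben-Sasson and Sudan [18]. We use a lossless expander [19] as the base code. This gives control of supports much larger than the length of that code.

### 1.2 Organization

Section 2 contains definitions and two quoted results. Section 3 describes the construction, and Section 4 proves the main lemmas. The theorems are in Section 5, followed by conclusions in Section 6. Three auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries and Notations

### 2.1 Selection rules and their rates

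Let $A\ne0$, $x_\star=A^\dagger b$ and $x^{(0)}\in\operatorname{range}(A^\top)$. A *$q$-batch* is a nonempty set of at most $q$ row indices. These are the effective sets of [11], and there are at most $m^q$ of them. With the orthogonal projector $Z_\tau=A_\tau^\dagger A_\tau$, the error $e^{(k)}=x^{(k)}-x_\star$ satisfies

$$e^{(k+1)}=(I-Z_{\tau^{(k)}})e^{(k)}.$$

**Definition 2.1.** A *rule* of batch size $q$ generates a possibly random sequence of $q$-batches.

- An *adaptive* rule may use any information, including $x_\star$.
- For an *oblivious* rule, the law of the sequence depends only on $A$.
- A *static* rule, or RBSK method, is an oblivious rule with independent batches of a common law $\mathbf P$.

We write $k_q^{\rm ad}$ and $k_q^{\rm ob}$ for the least $k$ such that some adaptive, respectively oblivious, rule achieves $\mathbb E\|e^{(k)}\|^2\le\frac12\|e^{(0)}\|^2$ for every initial error.

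With $e$ ranging over unit vectors in $\operatorname{range}(A^\top)$ and $\tau$ over $q$-batches, put

$$\gamma_q=\min_e\max_\tau\|Z_\tau e\|^2,\qquad \mu_q=\max_{\mathbf P}\min_e\mathbb E_{\tau\sim\mathbf P}\|Z_\tau e\|^2 .$$

These are the constants of [9], with the second one optimized over $\mathbf P$. Neither changes when the rows are rescaled. The minimax theorem gives

$$\mu_q=\min_X\max_\tau\operatorname{tr}(XZ_\tau), \tag{2.1}$$

where $X\succeq0$ has trace one and range in $\operatorname{range}(A^\top)$. In particular, $0<\mu_q\le\gamma_q\le1$ and $\mu_q\le q/\operatorname{rank}(A)$.

### 2.2 Expanders and constraint systems

**Theorem 2.1** (Guruswami, Umans and Vadhan [19, Theorem 3.3], with $h=2$). *Let $\Delta$ be a power of two, $r\ge2$ and $t\ge1$. Let $E$ be an irreducible polynomial of degree $r$ over $\mathbb F_\Delta$. For a polynomial $f$ of degree less than $r$ and $z\in\mathbb F_\Delta$, put*

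$$g_z(f)=\big((f^{2^i}\bmod E)(z)\big)_{0\le i<t}.$$

*Then every set $\mathcal S$ of at most $2^t$ such polynomials satisfies $\sum_z|g_z(\mathcal S)|\ge(\Delta-rt)|\mathcal S|$.*

Each $g_z$ is $\mathbb F_2$-linear, because squaring is additive in characteristic two. The next result is needed only for Theorem 5.2.

**Theorem 2.2** (Dinur [20]). *There are constants $d$ and $\alpha_0>0$, a finite alphabet $\Sigma$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $N$ clauses to binary constraints over $\Sigma$ on the edges of a $d$-regular graph with at most $N(\ln N)^{O(1)}$ vertices. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least a fraction $\alpha_0$ of them.*

We use the exponential time hypothesis (ETH) in the following form [21]: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

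### 2.3 Notations

We write $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. For $T\subseteq\Omega$, the vectors in $\mathbb R^\Omega$ supported on $T$ form the subspace $\mathbb R^T$. The submatrix of $F$ with rows $I$ and columns $T$ is $F_{I,T}$. Random elements of finite sets are uniform unless stated otherwise. All projections are exact.

## 3 The Construction

We first define a linear space, and then build a data matrix from it.

Fix integers $D\ge3$ and $s,t\ge1$, and powers of two $2\le r\le\Delta$. Put

$$K=2^t,\qquad w=1+t\log_2\Delta,\qquad \eta=\frac{8rt^2}{\Delta},\qquad q_0=\binom D2\Delta^{D-2}. \tag{3.1}$$

Fix a map $\sigma:\mathbb F_\Delta\to[r]$ with fibers of equal size, and apply it to tuples coordinatewise. Identify $f\in\mathbb F_2^r$ with the polynomial having these coefficients. Define the linear maps

$$h_z:\mathbb F_2^r\to\mathbb F_2^w,\qquad h_z(f)=\big(f_{\sigma(z)},\,g_z(f)\big).$$

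**Definition 3.1.** A *cell* is a word $H\in(\mathbb F_\Delta\cup\{*\})^D$, viewed as the subset of $\mathbb F_\Delta^D$ in which the starred coordinates are free. Cells with zero, one and two stars are *points*, *lines* and *planes*. There are $q_0$ planes.

The *labels* of $H$ are the elements of

$$\Lambda_H=W_1\otimes\cdots\otimes W_D\otimes\mathbb F_2^s,\qquad W_i=\begin{cases}\mathbb F_2^r,&H_i=*,\\ \mathbb F_2^w,&H_i\ne *.\end{cases}$$

For $H'\subseteq H$, the *restriction* $Y|_{H'}$ of $Y\in\Lambda_H$ is obtained by applying $h_{H'_i}$ in each factor whose star has been replaced. Restrictions compose.

A *message* is a label of $(*,\dots,*)$, that is, an array $M=(M_u)_{u\in[r]^D}$ with entries in $\mathbb F_2^s$. The *value* $\operatorname{val}(y)\in\mathbb F_2^s$ of a point label $y$ is its entry at $(1,\dots,1)$. Thus

$$\operatorname{val}(M|_z)=M_{\sigma(z)}. \tag{3.2}$$

**Definition 3.2.** Let $\Omega$ be the set of pairs $(H,Y)$ with $H$ a plane and $Y\in\Lambda_H$. A vector $c\in\mathbb R^\Omega$ gives a real signed measure $c_H$ on each $\Lambda_H$. It is *consistent* if, for every line $\ell$, the image of $c_H$ under restriction to $\ell$ is the same for all planes $H\supset\ell$. We denote this image by $c_\ell$, and the space of consistent vectors by $\mathcal C$.

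Any two planes through a point $z$ are joined by a chain of planes sharing lines through $z$. Hence a consistent vector also has well-defined point marginals $c_z$.

Writing out the consistency equations gives $\mathcal C=\operatorname{null}(B)$ for a matrix $B$ with entries in $\{0,\pm1\}$. For each message $M$, the indicator $c^M$ of the $q_0$ pairs $(H,M|_H)$ lies in $\mathcal C$.

**Definition 3.3.** An *axis constraint system* consists of permutations $\psi_1,\dots,\psi_J$ of $[r]^D$, each changing at most one fixed coordinate, and relations $\mathcal R_{j,u}\subseteq\mathbb F_2^s\times\mathbb F_2^s$. A message satisfies constraint $(j,u)$ if $(M_u,M_{\psi_j(u)})\in\mathcal R_{j,u}$. A pair $(H,Y)\in\Omega$ is *legal* if

$$\big(\operatorname{val}(Y|_z),\operatorname{val}(Y|_{z'})\big)\in\mathcal R_{j,\sigma(z)}$$

for all $j$ and all $z,z'\in H$ with $\sigma(z')=\psi_j(\sigma(z))$.

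The passage to a data matrix works for any finite index set $\Omega$ and any integer $K\ge1$. Let $B\in\{0,\pm1\}^{N\times\Omega}$, let $U\in\mathbb Z^{p\times\Omega}$ have rank $p$, and let $\varepsilon\in(0,1]$ be rational. Put

$$\theta=(NK)^K+1,\qquad R=(\theta^{ij})_{i\in[K],\,j\in[N]},\qquad F=RB,\qquad \delta=\frac{\varepsilon}{K\|U\|_F^2(1+\|F\|_F^2)^K},$$

and define

$$A(B,U,K,\varepsilon)=\begin{bmatrix}I_K&0\\ F^\top&\delta U^\top\end{bmatrix}. \tag{3.3}$$

This matrix has full column rank $K+p$. It can be computed in time polynomial in $K$ and the bit length of the other data. We call its first $K$ rows the *coordinate rows*, index the other rows by $\Omega$, and write $\Pi$ for the projector onto the last $p$ coordinates.

## 4 Main Lemmas

The first lemma shows that $\gamma_q$ and $\mu_q$ determine actual iteration counts. Inequality (4.1) is Gao's union bound for projectors [22]; see also [23].

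**Lemma 4.1.** *Every sequence of batches satisfies*

$$\|e^{(0)}\|^2-\|e^{(k)}\|^2\le4\sum_{j<k}\|Z_{\tau^{(j)}}e^{(0)}\|^2. \tag{4.1}$$

*Moreover,*

$$\frac1{8\gamma_q}\le k_q^{\rm ad}\le\frac2{\gamma_q},\qquad \frac1{8\mu_q}\le k_q^{\rm ob}\le\frac2{\mu_q}.$$

*The two upper bounds hold for the greedy rule and for the best static rule, respectively.*

*Proof.* Let $\|e^{(0)}\|=1$, $d_j=Z_{\tau^{(j)}}e^{(j)}$ and $L=1-\|e^{(k)}\|^2=\sum_{j<k}\|d_j\|^2$. Then

$$\frac L2\le1-\|e^{(k)}\|\le\langle e^{(0)},e^{(0)}-e^{(k)}\rangle=\sum_{j<k}\langle Z_{\tau^{(j)}}e^{(0)},d_j\rangle .$$

The Cauchy–Schwarz inequality gives (4.1).

If $e^{(0)}$ attains $\gamma_q$, then $L\le4k\gamma_q$ for every sequence. For an oblivious rule, let $X$ attain (2.1), and draw $e^{(0)}$ from an orthonormal eigenbasis of $X$ with the eigenvalues as probabilities. Then $\mathbb EL\le4k\mu_q$. This proves the lower bounds.

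The greedy rule maximizes $\|A_\tau^\dagger(b_\tau-A_\tau x^{(k)})\|=\|Z_\tau e^{(k)}\|$, so $\|e^{(k)}\|^2\le(1-\gamma_q)^k$. The best static rule gives $\mathbb E\|e^{(k)}\|^2\le(1-\mu_q)^k$. This proves the upper bounds. $\square$

A small batch of rows of (3.3) acts on the last $p$ coordinates almost entirely through null vectors of $B$.

**Lemma 4.2.** *For a batch $\tau$ of the matrix (3.3), put $T=\tau\cap\Omega$ and $V_T=\{Uc:c\in\mathbb R^T,\ Bc=0\}$. Then $\{0\}\times V_T\subseteq\operatorname{range}(Z_\tau)$. If $|\tau|\le K$, then*

$$\operatorname{tr}(\Pi Z_\tau)\le\dim V_T+\varepsilon .$$

*Proof.* The first claim holds because $Bc=0$ implies $Fc=0$.

Let $|\tau|\le K$, and let $I\subseteq[K]$ index the coordinate rows outside $\tau$. Then $|I|\ge|T|$. By Lemma A.1, the rows $I$ of $R$ are injective on the span of the columns $T$ of $B$. Hence $F_{I,T}$ has the same null space as these columns.

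It follows that $\operatorname{range}(Z_\tau)$ is the orthogonal sum of three spaces: the span of the coordinate rows in $\tau$, the space $\{0\}\times V_T$, and

$$\{(F_{I,T}c,\ \delta\,\Pi'Uc):c\in\mathbb R^T,\ c\perp\operatorname{null}(F_{I,T})\}.$$

Here $\Pi'$ projects onto $V_T^\perp$, and $F_{I,T}c$ is extended by zeros. The first two spaces contribute $0$ and $\dim V_T$ to the trace.

The product of the squared nonzero singular values of an integer matrix is a positive integer. Thus $\|F_{I,T}c\|^2\ge(1+\|F\|_F^2)^{-K}\|c\|^2$ in the third space. That space has dimension at most $K$, so it contributes at most $K\delta^2\|U\|_F^2(1+\|F\|_F^2)^K\le\varepsilon$. $\square$

We now study $\mathcal C$. A member $Y$ of a set $\mathcal Y\subseteq\Lambda_H$ is *isolated at* $z\in H$ if no other member has the same restriction to $z$.

**Lemma 4.3.** *Let $H$ be a plane and $\mathcal Y\subseteq\Lambda_H$ with $|\mathcal Y|\le K$. For a random $z\in H$, the expected number of members that are not isolated at $z$ is at most $\eta|\mathcal Y|$.*

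*Proof.* Put $\eta_0=rt/\Delta$. First let $\mathcal Y$ be a nonempty set of at most $K$ binary matrices with $r$ rows and a common number of columns. Let $h_z$ act on each column. We claim that, for a random $z\in\mathbb F_\Delta$,

$$\operatorname{loss}(\mathcal Y):=\mathbb E\big(|\mathcal Y|-|h_z\mathcal Y|\big)\le2\eta_0|\mathcal Y|\log_2|\mathcal Y|. \tag{4.2}$$

We use induction on the number of columns. The case of no columns is trivial.

Let $v_1,v_2,\dots$ be the distinct first columns, with multiplicities $n_1\ge n_2\ge\cdots$. Let $\mathcal Y_i$ consist of the matrices with first column $v_i$, with that column deleted. Let $p_i$ be the probability that $h_zv_i=h_zv_j$ for some $j<i$. Discarding the groups for which this happens gives

$$\operatorname{loss}(\mathcal Y)\le\sum_i\operatorname{loss}(\mathcal Y_i)+\sum_in_ip_i .$$

Theorem 2.1 gives $\sum_{i\le j}p_i\le\eta_0j$. Since $p_1=0$, this sum is at most $2\eta_0(j-1)$ for every $j\ge1$. Summation by parts yields

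$$\sum_in_ip_i\le2\eta_0\sum_{i\ge2}n_i .$$

For $i\ge2$ we have $1+\log_2n_i\le\log_2|\mathcal Y|$. The induction hypothesis now proves (4.2).

Restriction from a plane to a random point applies such a map twice, with independent values of $z$. The expected decrease in cardinality is therefore at most $4\eta_0t|\mathcal Y|$. The number of members that are not isolated is at most twice the decrease. $\square$

The next lemma is the source of the quadratic law.

**Lemma 4.4.** *If $\eta\le1/(2D+2)$, then every $T\subseteq\Omega$ with $|T|\le K$ satisfies*

$$\dim(\mathcal C\cap\mathbb R^T)\le\frac{2|T|}{q_0}.$$

*Proof.* For a subspace $V\subseteq\mathcal C\cap\mathbb R^T$ and points or planes $X,X'$, put

$$V_X=\{c_X:c\in V\},\qquad \rho(X\mid X')=\dim\{c_X:c\in V,\ c_{X'}=0\}.$$

Let $\bar\rho(V)$ be the mean of $\dim V_H$ over all planes. Clearly $\bar\rho(V)\le|T|/q_0$. The rank–nullity theorem gives

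$$\rho(X\mid X'')\le\rho(X\mid X')+\rho(X'\mid X''). \tag{4.3}$$

*Step 1: a point nearly determines a plane through it.* Fix $H$. By repeated use of Lemma 4.3, order the labels of $H$ occurring in $T$ as $Y_1,Y_2,\dots$ so that, for each $i$, $Y_i$ is isolated in $\{Y_i,Y_{i+1},\dots\}$ with probability at least $1-\eta$.

Choose an echelon basis $v_1,v_2,\dots$ of $V_H$, with first nonzero positions $i_1<i_2<\cdots$. If $Y_{i_j}$ is isolated at $z$ in this sense, then the marginal of $v_j$ at $z$ is nonzero on $Y_{i_j}|_z$. The marginals of all later basis vectors vanish there. So the marginals of the basis vectors with this property are independent. Since $\rho(H\mid z)=\dim V_H-\dim V_z$, we obtain

$$\mathbb E_{z\in H}\,\rho(H\mid z)\le\eta\dim V_H. \tag{4.4}$$

*Step 2: a point nearly determines an unrelated plane.* Let $z$ and $H$ be independent and random, and let $z'$ be a random point of $H$. Put

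$$z^{(i)}=(z'_1,\dots,z'_i,z_{i+1},\dots,z_D).$$

Let $H_i$ be the plane through $z^{(i-1)}$ whose free coordinates are $i$ and a random other coordinate. It contains $z^{(i)}$, so (4.3) gives

$$\rho(H\mid z)\le\rho(H\mid z')+\sum_{i=1}^D\rho(H_i\mid z^{(i-1)}).$$

The pair $(H,z')$ is a uniform incident pair. So is $(H_i,z^{(i-1)})$ when $i$ is random. With $V^z=\{c\in V:c_z=0\}$, inequality (4.4) gives

$$\mathbb E_z\,\bar\rho(V^z)\le(D+1)\eta\,\bar\rho(V)\le\tfrac12\bar\rho(V).$$

*Step 3: the global dimension.* Let $V$ maximize $\omega=\dim V/\bar\rho(V)$ over nonzero subspaces of $\mathcal C\cap\mathbb R^T$, if there are any. The ratio is finite and takes finitely many values. Since $\mathbb E_z\dim V_z\le\bar\rho(V)$,

$$\omega\,\bar\rho(V)=\mathbb E_z\big(\dim V_z+\dim V^z\big)\le\bar\rho(V)+\frac\omega2\,\bar\rho(V).$$

Hence $\omega\le2$, which proves the lemma. $\square$

The last lemma extracts an assignment from any sparse consistent vector, whatever the signs of its entries.

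**Lemma 4.5.** *Let $\eta\le1/2$ and fix an axis constraint system. Suppose that a nonzero $c\in\mathcal C$ is supported on at most $K$ pairs, all legal. Then some message violates at most a fraction $8D\eta$ of the constraints.*

*Proof.* Isolation now refers to the support of the relevant marginal. Put $n_X=|\operatorname{supp}c_X|$ and $\bar n=\mathbb E_zn_z$. Let $\operatorname{bad}(H,z)$ count the labels in $\operatorname{supp}c_H$ that are not isolated at $z$. Then

$$n_H-\operatorname{bad}(H,z)\le n_z\le n_H .$$

Fix two coordinates, let $z$ be random, and let $H$ be the plane through $z$ in which they are free. Lemma 4.3 gives $(1-\eta)\mathbb En_H\le\bar n$ and

$$\mathbb E\operatorname{bad}(H,z)\le2\eta\bar n. \tag{4.5}$$

As $c\ne0$, this also shows that $\bar n>0$.

We will use the following observation. If $Y\in\operatorname{supp}c_H$ is isolated at $z\in\ell\subset H$, then $Y|_\ell$ belongs to $\operatorname{supp}c_\ell$ and is isolated at $z$.

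*Step 1: transporting labels.* For points $z,z'$ on a line $\ell$, send $Y|_z$ to $Y|_{z'}$ whenever $Y\in\operatorname{supp}c_\ell$ is isolated at both points. This defines a partial injection from $\operatorname{supp}c_z$ to $\operatorname{supp}c_{z'}$.

For arbitrary points $o,z$, put $z^{(j)}=(z_1,\dots,z_j,o_{j+1},\dots,o_D)$. Compose the partial injections along $o=z^{(0)},\dots,z^{(D)}=z$, using the line in direction $j$ at step $j$. Call the result $\Phi_{o,z}$.

*Step 2: comparing neighboring paths.* Fix a coordinate $i$. Let $(z,z')$ be a pair of random points that agree outside coordinate $i$. Each is uniform, but their joint law is otherwise arbitrary. Let $o$ be uniform and independent of this pair.

The four points

$$z^{(j-1)},\quad z'^{(j-1)},\quad z^{(j)},\quad z'^{(j)}$$

are each uniform. They lie in a plane $H_j$ with free coordinates $i$ and $j$; for $j=i$, use $i$ and any fixed other coordinate. Call a label in $\operatorname{supp}c_{H_j}$ *good* if it is isolated at all four points.

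By (4.5), in expectation at most $8\eta\bar n$ labels in $\operatorname{supp}c_{z^{(j-1)}}$ are not restrictions of good labels. The transport maps are injective. Hence, apart from an expected number of at most $8D\eta\bar n$ exceptions, each $y\in\operatorname{supp}c_o$ is transported to $z$ through good labels $Y_1,\dots,Y_D$ of $H_1,\dots,H_D$.

For such $y$, restrict $Y_j$ and $Y_{j+1}$ to the line through $z^{(j)}$ in direction $i$. Both restrictions are in the support and isolated at $z^{(j)}$, and they agree there. They are therefore equal, and so they also agree at $z'^{(j)}$. Thus the same labels transport $y$ along the path to $z'$, and

$$\Phi_{o,z}(y)=Y_D|_z,\qquad \Phi_{o,z'}(y)=Y_D|_{z'}. \tag{4.6}$$

Consequently, if $(o,y)$ is drawn uniformly from all pairs with $y\in\operatorname{supp}c_o$, then (4.6) holds for a legal label with probability at least $1-8D\eta$.

*Step 3: the message.* Independently, for each coordinate $i$ and each $v\in[r]$, draw $\zeta_i(v)$ from $\sigma^{-1}(v)$. Put $\zeta(u)=(\zeta_1(u_1),\dots,\zeta_D(u_D))$ and

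$$M_u=\operatorname{val}\big(\Phi_{o,\zeta(u)}(y)\big),$$

with $M_u=0$ when this is undefined. For each permutation $\psi_j$ and a random $u$, Step 2 applies to the pair $(\zeta(u),\zeta(\psi_j(u)))$. By legality, constraint $(j,u)$ fails with probability at most $8D\eta$. Averaging over $j$ completes the proof. $\square$

## 5 Main Theorems

Theorem 5.1 is the main result. Remarks 5.1–5.3 translate it into iteration counts and discuss the shape and conditioning of the examples. Corollary 5.1 treats larger batches. Theorem 5.2 gives the cost of learning the distribution.

**Theorem 5.1.**

*(i) Every nonzero matrix with at most $m$ rows, $m\ge2$, satisfies*

$$\frac{\gamma_q}{\mu_Q}\le20\,\frac{q^2\ln m}{Q}\qquad\text{for }q\le Q\le q^2\ln m .$$

*(ii) Let $a$ be a positive integer, $m\ge m_0(a)$ and $1\le q\le(\ln m)^a$. There is an explicit rational matrix with at most $m$ rows such that*

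$$\frac{\gamma_q}{\mu_Q}\ge\frac1{(\ln\ln m)^{16a+2}}\cdot\frac{q^2\ln m}{Q}\qquad\text{for all }q\le Q\le q^2\ln m .$$

*Proof.* (i) Let $X$ attain (2.1), and let $g$ be a centered Gaussian vector with covariance $X$. For each $q$-batch, $\|Z_\tau g\|^2$ is a nonnegative combination of squared standard Gaussians with total weight at most $\mu_q$. By convexity,

$$\mathbb E\exp\big(\|Z_\tau g\|^2/(4\mu_q)\big)\le\sqrt2 .$$

Summing over the batches and applying Jensen's inequality gives

$$\gamma_q=\gamma_q\,\mathbb E\|g\|^2\le\mathbb E\max_\tau\|Z_\tau g\|^2\le4\mu_q\ln(\sqrt2\,m^q)\le6q\mu_q\ln m. \tag{5.1}$$

Let $\tau$ be the union of $j=\lfloor Q/q\rfloor$ independent batches $\tau_1,\dots,\tau_j$ from an optimal distribution. Since

$$I-Z_\tau=(I-Z_\tau)(I-Z_{\tau_j})\cdots(I-Z_{\tau_1}),$$

we obtain

$$\mu_Q\ge1-(1-\mu_q)^j\ge0.6\min\{1,j\mu_q\}. \tag{5.2}$$

By (5.1), $j\mu_q\ge Q\gamma_q/(12q^2\ln m)$, and the right-hand side is at most one. This proves (i).

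(ii) Implied constants in this part depend only on $a$. Put

$$\lambda=\ln\ln m,\qquad D=4a+2,\qquad t=\lceil\log_2(q^2\ln m)\rceil=O(\lambda),\qquad K=2^t,\qquad p=K^2 .$$

A *$\kappa$-sparse sign vector* is an element of $\{0,\pm1\}^p$ with at most $\kappa$ nonzero entries. There are at most $(2p+1)^\kappa$ of them.

*Small batches.* Suppose that $q<\binom D2(64(D+1)t^2)^{D-2}$, so that $q=O(\lambda^{8a})$. Take as rows all nonzero $\kappa$-sparse sign vectors, where

$$\kappa=\lfloor\ln m/\ln(2p+1)\rfloor\le K.$$

Lemma A.2 gives $\gamma_q\ge\kappa/(2p)$, while $\mu_Q\le Q/p$. Since $\kappa\gtrsim q^2\ln m/\lambda^{16a+1}$, the claim follows for large $m$.

*Parameters in the remaining case.* Let $\Delta$ be the largest power of two with $q_0\le q$. Let $r$ be the largest power of two with $\eta\le1/(2D+2)$. Then $r\ge2$ and

$$q_0\gtrsim q,\qquad r^{D-2}\gtrsim q/\lambda^{8a},\qquad w=O(\lambda^2),\qquad r^2\le(\ln m)^{1/2}.$$

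Set

$$s=\Big\lfloor\frac{\log_2m}{2r^2w^{D-2}}\Big\rfloor,\qquad \kappa_0=\Big\lfloor\frac{s}{\log_2(2p+1)}\Big\rfloor,\qquad \kappa=\kappa_0r^D .$$

For large $m$, both $s$ and $\kappa_0$ are positive, and

$$\frac{q\ln m}{\lambda^{16a+1}}\lesssim\kappa\le q\ln m\le K. \tag{5.3}$$

A plane label has $r^2w^{D-2}s$ bits, so $|\Omega|\le q\sqrt m$.

*The matrix.* Fix a map $\varphi$ from $\mathbb F_2^s$ onto the $\kappa_0$-sparse sign vectors. For each $u\in[r]^D$, fix a point $z_u$ with $\sigma(z_u)=u$ and a plane $H_u\ni z_u$. Define column $(H,Y)$ of $U$ to be

$$\sum_{u:\,H_u=H}\varphi\big(\operatorname{val}(Y|_{z_u})\big).$$

By (3.2), $Uc^M=\sum_u\varphi(M_u)$. Thus every $\kappa$-sparse sign vector equals $Uc^M$ for some message $M$. In particular, $U$ has rank $p$.

Let $A=A(B,U,K,1/q_0)$, where $\operatorname{null}(B)=\mathcal C$. It has at most $K+q\sqrt m\le m$ rows.

*Greedy selection.* Write a unit vector as $e=(e',e'')\in\mathbb R^K\times\mathbb R^p$. The best coordinate row gives

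$$\|Z_\tau e\|^2\ge\|e'\|^2/K\ge\kappa\|e'\|^2/p .$$

Next choose a sign vector $Uc^M$ for $e''$ by Lemma A.2. The support of $c^M$ is a $q$-batch, and by Lemma 4.2 it gives $\|Z_\tau e\|^2\ge\kappa\|e''\|^2/(2p)$. Therefore

$$\gamma_q\ge\frac{\kappa}{4p}. \tag{5.4}$$

*Static sampling.* For a nonempty batch with $|\tau|\le K$, Lemmas 4.2 and 4.4 give $\operatorname{tr}(\Pi Z_\tau)\le3|\tau|/q_0$. Taking $X=\Pi/p$ in (2.1) yields

$$\mu_Q\le\frac{3Q}{q_0p}\qquad\text{for }Q\le K. \tag{5.5}$$

Hence $\gamma_q/\mu_Q\ge\kappa q_0/(12Q)$. Together with (5.3), this proves (ii) for large $m$. $\square$

**Remark 5.1.** By Lemma 4.1, $k_Q^{\rm ob}/k_q^{\rm ad}$ lies within a factor $16$ of $\gamma_q/\mu_Q$. Theorem 5.1 is therefore a statement about actual iteration counts. On the matrix in (ii), every oblivious rule needs batch size $q^2\ln m/(\ln\ln m)^{O(a)}$ to keep pace with greedy $q$-batches.

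**Remark 5.2.** The examples can be made sparse and nearly square. Take a block diagonal matrix with $m^j$ copies of $A$. Both (5.4) and (5.5) are divided by $m^j$, the latter because the trace bound is linear in $|\tau|$. Their ratio is unchanged, and the same holds for the small-batch example. The new dimensions satisfy $m'\le(n')^{1+1/j}$ and $\ln m'\le(j+1)\ln m$. Each row has polylogarithmically many nonzero entries.

**Remark 5.3.** Any example with a gap much larger than $\ln m$ must use ill-conditioned batches. Let the diagonal scaling $S$ normalize the nonzero rows, as in [11]. Suppose that an adaptive rule uses only $q$-batches for which the smallest positive singular value of $S_\tau A_\tau$ is at least $\sqrt\beta$. If $e$ attains $\gamma_1$, then

$$\|Z_\tau e\|^2\le\|S_\tau A_\tau e\|^2/\beta\le q\gamma_1/\beta .$$

By (4.1) and (5.1), the rule needs at least $\beta/(48q\mu_1\ln m)$ iterations. By the argument for (5.2), batches of $q$ independent rows from the best single-row distribution need $O(1+1/(q\mu_1))$ iterations. Against such rules, an efficiently computable product distribution loses only a factor $O(1+\ln m/\beta)$.

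For larger batches, no polylogarithmic increase of the batch size compensates for the loss of adaptivity.

**Corollary 5.1.** *Let $a$ be a positive integer, $m\ge m_1(a)$ and $(\ln m)^a\le q\le m^{1/4}$. Some matrix with at most $m$ rows satisfies*

$$\frac{\gamma_q}{\mu_Q}\ge\frac{q(\ln m)^a}{Q}\qquad\text{for all }q\le Q\le q(\ln m)^a .$$

*Proof.* Start from the construction for $q'=\lfloor(\ln m)^a\rfloor$, and put $G=\lfloor q/q'\rfloor$. Replace each coordinate in $\Omega$ by $G$ copies. Let $B$ and $U$ act on the first copies, and add to $B$ the equations making all copies equal.

Use (3.3) with $GK$ in place of $K$ and $\varepsilon=1/(Gq_0)$. There are at most $G(K+q'\sqrt m)\le m$ rows, and $Q\le GK$.

Each message now gives a batch of size $Gq_0\le q$. The best $G$ coordinate rows give $\|Z_\tau e\|^2\ge\|e'\|^2/K$. So (5.4) still holds.

A null vector supported on $T$ uses only the complete groups of copies in $T$, and there are at most $|T|/G$ of these. Lemmas 4.2 and 4.4 give $\mu_Q\le3Q/(Gq_0p)$. Thus $\gamma_q/\mu_Q\gtrsim\kappa q/Q$. Finally, $\kappa/(\ln m)^a\to\infty$ by (5.3). $\square$

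We turn to the computation of $\mathbf P$. Maximizing its rate is a semidefinite program with at most $m^q$ probabilities. For a rational matrix of bit length $|A|$, it can be solved to exponentially small error in time $|A|^{O(q)}$.

**Theorem 5.2.** *Assume ETH and fix $\epsilon\in(0,1)$. Consider inputs consisting of a rational $m\times n$ matrix $A$ of rank $n$ and a batch size $q\le(\log_2n)^{5/\epsilon}$. No algorithm with running time $|A|^{O(q^{1-\epsilon})}$ distinguishes the following cases.*

*(a) $\mu_q\ge q/(2n)$, which is half of the largest possible value.*

*(b) $\mu_{n-1}\le\gamma_{n-1}\le2^{-m}$.*

*Proof.* Given a formula with $N$ clauses, form the axis constraint system of Lemma A.3. It has $D=3$, constants $s$ and $\alpha\in(0,1]$, and $N\le r^3\le N(\ln N)^{O(1)}$.

Put $t=\lceil r^{\epsilon/3}\rceil$. Let $\Delta$ be the least power of two with $\eta<\alpha/24$, and put

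$$q=q_0=3\Delta=O(rt^2),\qquad K=2^t,\qquad n=K+1 .$$

For large $N$ we have $q\le K$ and $q\le r^{5/3}\le(\log_2n)^{5/\epsilon}$.

Keep only the legal pairs in $\Omega$ and the corresponding columns of $B$. If none remain, the formula is unsatisfiable. Otherwise let $U$ be a single row of ones, and put $m=K+|\Omega|$ and $A=A(B,U,K,2^{-m})$.

Suppose that the formula is satisfiable, and let $M$ satisfy all constraints. Then $c^M$ is supported on $q$ legal pairs, and $Uc^M\ne0$. By Lemma 4.2, this batch has $Z_\tau\succeq\Pi$. Use it with probability $1/2$, and otherwise use a random set of $q$ coordinate rows. Then

$$\mathbb EZ_\tau\succeq\frac12\Pi+\frac q{2K}(I-\Pi)\succeq\frac q{2n}I,$$

so (a) holds.

Suppose that the formula is unsatisfiable. Since $8D\eta<\alpha$, Lemma 4.5 shows that $B$ has no nonzero null vector with at most $K$ nonzero entries. Let $v$ be the last coordinate vector. Lemma 4.2 gives

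$$\|Z_\tau v\|^2=\operatorname{tr}(\Pi Z_\tau)\le2^{-m}\qquad\text{whenever }|\tau|\le n-1, \tag{5.6}$$

so (b) holds.

Plane and line labels have $O(r^2t\ln r)$ bits. Hence $|A|$ and the construction time are at most $2^{O(r^2t\ln r)}$. This includes an exhaustive search for the irreducible polynomial in Theorem 2.1. Finally,

$$q^{1-\epsilon}\,r^2t\ln r=O\big(r^{3-2\epsilon^2/3}\ln r\big)=o(N).$$

An algorithm as in the statement would therefore decide satisfiability in time $2^{o(N)}$. $\square$

**Remark 5.4.** The same time bound applies to finding good batches on the instances of case (a). Inequality (5.6) can be checked in polynomial time for a given batch. Any distribution on $(n-1)$-batches with rate above $2^{-m}$ contains a batch that violates it. By (4.1), so does any sequence of fewer than $2^m/8$ such batches that halves the squared error from $e^{(0)}=v$. The bound thus covers deterministic learners that list their batches, as well as deterministic adaptive solvers. The limit $n-1$ cannot be raised, since $n$ independent rows solve (1.1) in one step.

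## 6 Conclusions

For batch sizes up to any fixed power of $\ln m$, replacing greedy selection by optimized static sampling requires, in the worst case, batches of size $q^2\ln m$, up to a power of $\ln\ln m$. Under ETH, finding a useful static distribution requires nearly exhaustive search even when an almost ideal one exists. Both effects come from batches whose rows are nearly dependent. When the competing batches are well conditioned, independent sampling is already close to optimal.

These are worst-case statements in exact arithmetic, and they do not exclude gains from learning in particular applications. For $q$ polynomial in $m$, Corollary 5.1 rules out a polylogarithmic overhead, but we do not know whether the quadratic law persists. We also leave open whether it holds for square nonsingular systems, or with condition numbers polynomial in $q$.

## Appendix A. Other Lemmas

The matrix $R$ is of the type used for rank extraction by Gabizon and Raz [24].

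**Lemma A.1.** *Let $R$ be as in Section 3. Let $W\in\{0,\pm1\}^{N\times d}$ have rank $d\le K$, and let $I\subseteq[K]$ have $d$ elements. Then $R_{I,[N]}W$ is nonsingular.*

*Proof.* Regard $\theta$ as a variable. The Cauchy–Binet formula gives

$$\det(R_{I,[N]}W)=\sum_{|J|=d}\det(R_{I,J})\det(W_{J,[d]}).$$

Write $I=\{i_1<\dots<i_d\}$ and $J=\{j_1<\dots<j_d\}$. By the rearrangement inequality, $\det R_{I,J}$ is monic of degree $\sum_li_lj_l$.

Select a row basis of $W$ greedily, starting from the last row. Its ordered indices dominate those of every other row basis. It therefore gives the unique term of highest degree, and the determinant is a nonzero integer polynomial.

Its coefficients have absolute value at most $\binom Nd(d!)^2\le(NK)^K$. A nonzero integer root divides the lowest nonzero coefficient, so $(NK)^K+1$ is not a root. $\square$

**Lemma A.2.** *Let $1\le\kappa\le\sqrt p$ be an integer and $x\in\mathbb R^p$. Some nonzero $\kappa$-sparse sign vector $v$ satisfies*

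$$\langle v,x\rangle^2\ge\frac{\kappa}{2p}\|v\|^2\|x\|^2 .$$

*Proof.* Let $\|x\|=1$. If at least $\kappa$ entries satisfy $x_i^2\ge1/(2p)$, take the signs of $\kappa$ of them. Otherwise fewer than $\kappa$ entries carry at least half of the squared norm. One of them has $x_i^2\ge1/(2\kappa)\ge\kappa/(2p)$, and we take that coordinate vector. $\square$

**Lemma A.3.** *There are constants $s$ and $\alpha\in(0,1]$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to axis constraint systems with $D=3$ and $N\le r^3\le N(\ln N)^{O(1)}$, where $r$ is a power of two. Satisfiable formulas give satisfiable systems. For an unsatisfiable formula, every message violates at least a fraction $\alpha$ of the constraints.*

*Proof.* We use the standard routing argument. Apply Theorem 2.2, taking disjoint copies if needed to obtain $N'\ge N$ vertices. By Kőnig's edge coloring theorem, the directed edges split into $d$ permutations. Add unconstrained fixed points to obtain the vertex set $[r]^3$ with $r^3\le8N'$.

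Kőnig's theorem also factors any permutation of a product $X\times Y$ into three permutations that change only the $X$, the $Y$ and the $X$ coordinate, respectively. Applying this twice writes each of our permutations as $\psi_5\cdots\psi_1$, where each factor changes one coordinate.

Let each message entry encode $1+5d$ registers over $\Sigma$: a common register $0$ for the original value, and registers $1,\dots,5$ for each permutation. For $i=1,\dots,5$, require register $i$ at $\psi_i(u)$ to equal register $i-1$ at $u$. A sixth constraint, with the identity permutation, checks the original relation between registers $5$ and $0$ at the destination.

Satisfying assignments extend to satisfying messages. Each original constraint has its own six new constraints, and one of them fails whenever the original one does. We may therefore take $\alpha=\alpha_0/48$. $\square$

## References

[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A* 35 (1937).

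[2] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[3] D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.* 441 (2014).

[4] R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015).

[5] L. Dai, M. Soltanalian and K. Pelckmans, On the randomized Kaczmarz algorithm, *IEEE Signal Process. Lett.* 21 (2014).

[6] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, *UAI*, 2016.

[7] Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.* 40 (2018).

[8] J. Haddock and A. Ma, Greed works: an improved analysis of sampling Kaczmarz–Motzkin, *SIAM J. Math. Data Sci.* 3 (2021).

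[9] R. M. Gower, D. Molitor, J. Moorman and D. Needell, On adaptive sketch-and-project for solving linear systems, *SIAM J. Matrix Anal. Appl.* 42 (2021).

[10] J. Nutini, I. Laradji and M. Schmidt, Let's make block coordinate descent converge faster, *J. Mach. Learn. Res.* 23 (2022).

[11] D.-Y. Xie and X. Yang, Randomized batch-sampling Kaczmarz methods for solving linear systems, arXiv:2511.09872.

[12] D.-Y. Xie and X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.

[13] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.* 86 (1999).

[14] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995).

[15] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, *COLT*, 2015.

[16] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, Almost optimal time lower bound for approximating parameterized CSP assuming ETH, *STOC*, 2025.

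[17] I. Dinur, G. Kindler, R. Raz and S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, *Combinatorica* 23 (2003).

[18] E. Ben-Sasson and M. Sudan, Robust locally testable codes and products of codes, *Random Structures Algorithms* 28 (2006).

[19] V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* 56 (2009).

[20] I. Dinur, The PCP theorem by gap amplification, *J. ACM* 54 (2007).

[21] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001).

[22] J. Gao, Quantum union bounds for sequential projective measurements, *Phys. Rev. A* 92 (2015), 052331.

[23] R. O'Donnell and R. Venkateswaran, The quantum union bound made easy, arXiv:2103.07827.

[24] A. Gabizon and R. Raz, Deterministic extractors for affine sources over large fields, *Combinatorica* 28 (2008).
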